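# On the Recall Capacity of Mamba for All Weights: A Study of State Entries and Gates via Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained Mamba layers need about $N_f\log V$ state entries to recall $N_f$ facts over a vocabulary of size $V$. This law has been explained through one hashing circuit in a linearized model. Counting bits does not show that it is necessary, because a single machine word can already hold a token. We determine when the law holds for all weights. Without selective forgetting, a layer with $S$ real state entries has cross-entropy at least $(1-o(1))\ln V-S/N_f$. An entry therefore holds at most one nat, whatever its precision, and hashing is optimal within a factor of two. The same bound holds for the full nonlinear, selective layer with polynomially bounded weights, provided it has $o(N_f/\log V)$ forget gates. With many gates the law fails: we give a circuit that stores facts as roots of polynomials and needs only $O(N_f)$ entries. A matching converse shows that a full layer with embedding dimension $D$ and state size $N\le D$ reliably recalls $\Theta(D+ND/\log V)$ facts.

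## 1 Introduction

A recurrent language model must fit its context into a state of fixed size, and Associative Recall (AR) measures how well it does so. Koren et al. [1] identified a hashing circuit in a linearized Mamba layer [2] and derived the law $ND\approx 2N_f\ln V$ from it. Their experiments, and later ones on several linear attention architectures [3], are consistent with scaling of this form.

Two questions remain. The first is whether other weights could do much better. The general lower bound in [1] is $bS=\Omega(N_f\log V)$ for $S$ entries of $b$ bits each. In practice $b$ is comparable to $\log_2V$ or larger, and this bound then loses the logarithm. The second question concerns selectivity. The theory in [1] removes gating, discretization and nonlinearities. Its authors hypothesize that the full model has the same bottleneck, and they fit a factor of two in its favor heuristically.

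We answer both questions for one layer, up to constant factors. The bottleneck comes from convexity: a linear readout that succeeds on many states also succeeds on their averages, and averaging destroys the fine digits of the state.

**Our main contributions** are the following. (1) We prove a recall lower bound that is independent of precision and holds for all weights. (2) We extend it to selective layers, which proves the hypothesis of [1] when gates are few. (3) We give a circuit with exactly the factor of two fitted in [1]. (4) We show that the hypothesis fails when gates are many, and find the law that replaces it.

**Paper roadmap.** Sec. 3 constructs circuits and Sec. 4 gives the converses. Full proofs are in the appendices. For a layer with $S$ state entries and $G$ forget gates, in the parameter ranges stated there:

1. Hashing achieves vanishing loss with $S=(2+\varepsilon)N_f\ln V$ (Thm. 3.1).
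2. Vanishing loss requires $S\ge(1-\varepsilon)N_f\ln V$ if the layer is non-selective (Thm. 4.1) or has $G\ll N_f/\ln V$ (Thm. 4.3).
3. Selectivity achieves loss $1/V$ with $S,G=O(N_f)$ (Thm. 3.2).
4. Loss $1/V$ requires $S+G\ln V=\Omega(N_f\ln V)$ (Thm. 4.4), and this is tight for Mamba (Thm. 4.5).

A state entry is thus worth a constant number of bits, and a gate is worth a constant number of facts.

## 2 Background & Related Work

**Associative Recall.** Write $n=N_f$. The vocabulary has $V/2$ keys and $V/2$ values. The input is $k_1v_1\cdots k_nv_n\,q$, with uniformly random distinct keys, independent uniform values, and $q=k_i$ for a uniform $i$. The model outputs a logit $y_u$ for each value $u$. For the target $v=v_i$, its cross-entropy is
$$\ell(y,v)=\ln\Big(1+\sum_{u\ne v}e^{y_u-y_v}\Big).$$
The *loss* is $\mathcal L=\mathbb E\,\ell$. An *error* occurs if $y_u\ge y_v$ for some $u\ne v$, and $\delta$ denotes its probability.

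**Mamba.** We use the *full layer* as defined in [1], with $2D$ channels and no normalization:
$$\hat x=\mathrm{SiLU}(\mathrm{Conv1D}(P_{\rm in}Ex)),\qquad \hat z=\mathrm{SiLU}(P_zEx),$$
$$B_t=S_B\hat x_t,\qquad C_t=S_C\hat x_t,\qquad \Delta_t=\mathrm{SoftPlus}(S_\Delta\hat x_t),$$
$$h_t^d=e^{\Delta_t^dA^d}\odot h_{t-1}^d+\Delta_t^d\hat x_t^dB_t,\qquad y_t=E^\top P_{\rm out}\big((h_tC_t)\odot\hat z_t\big).$$
Here $h_t^d\in\mathbb R^N$ and $A^d\le0$, and the convolution has a fixed width $w\ge2$. The *simplified layer* drops SiLU, $\hat z$ and $\Delta$, and updates by $h_t=h_{t-1}+\hat x_tB_t^\top$.

**Scan layers.** Our converses hold for a wider class. A *scan layer* has states $h_t\in\mathbb R^S$ and computes
$$h_0=0,\qquad h_t=T_th_{t-1}+b_t,\qquad y=Qh_{2n}+\beta .$$
Here $T_t,b_t$ are arbitrary functions of $t$ and the latest $w$ tokens. The pair $Q,\beta$ is an arbitrary function of the last $w$ tokens, including the query. It absorbs the query step, the output gate and any residual connection.

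- The layer is *non-selective* if $T_t$ depends only on $t$.
- It has *$G$ gates* if $T_t=\exp(\sum_{g\le G}\Delta_{t,g}A_g)$, with $\Delta_{t,g}\ge0$ and fixed nonpositive diagonal matrices $A_g$.
- Such a layer is *$a$-bounded* if $S$, $G$ and all entries of $A_g,\Delta_t,b_t,Q$ have magnitude at most $V^a$.

The full layer has $S=2ND$ and $G=2D$. The simplified layer is non-selective with $S=ND$, since only $P_{\rm out}h_t$ affects its output. Without normalization, Mamba-2 [4] is a scan layer with one gate per head.

**Capacity bounds.** Bit-counting bounds [1, 5, 6] apply to every recurrent model but weaken in proportion to the precision. The closest bound that is independent of precision is due to Guo et al. [7]. They count cells of a hyperplane arrangement to show that error-free linear reads need $S=\Omega(n)$, with no logarithm. Garg et al. [8] prove nearly quadratic bounds for linear readout on *worst-case* sparse inputs.

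The sharp threshold $2n\ln n$ of [9, 10] fixes random embeddings and optimizes the memory matrix. The capacity theory of superposition [11] also uses random codes. We allow the embeddings and the write rule to be arbitrary. Huang et al. [12] study selectivity in recall through constructions whose size grows with the key vocabulary.

**Borrowed tools.** Our basic converse is an entropic form of the Danzer–Grünbaum volume argument [13]. We also use Marton's coupling [14] and a direct-sum argument in the style of [15]. Representing a set by evaluations of its characteristic polynomial comes from set reconciliation [16].

## 3 Recall Circuits in the Full Layer

In this section $\alpha>0$ is fixed, $V^\alpha\le n\le V^{1-\alpha}$, and $V$ is sufficiently large. All constructed weights have magnitude at most $V^{22}$.

### 3.1 A Hashing Circuit

We begin with the circuit of [1], which we analyze rigorously for cross-entropy and extend to the full layer.

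**Theorem 3.1 (Hashing circuit).** *For every $\varepsilon>0$ there is $C$ such that the following hold whenever $D\ge N\ge C\ln V$.*

*(a) If $D\ge CN$ and $S\ge(2+\varepsilon)n\ln V$, then $\mathcal L\le V^{-1/C}$ is achievable. This holds for the simplified layer ($S=ND$) and for the full layer ($S=2ND$).*

*(b) If $ND\ge Cn\ln V$, the full layer achieves $\mathcal L\le1/V$.*

**Proof sketch.** (See App. A.1.) Keys and values receive random sign vectors. The full layer also splits the keys into two groups. It uses $\Delta$ to write each group into its own half of the channels and $\hat z$ to read that half. Each query then meets half the interference. ∎

At equal $N$ and $D$, the full layer thus holds twice as many facts as the simplified circuit. This is the ratio fitted in [1], although we do not claim that training finds this circuit.

### 3.2 A Gate Circuit

**Theorem 3.2 (Gate circuit).** *There is $C$ such that a full layer with $N\ge1$ and $D\ge Cn$ achieves $\mathcal L\le1/V$.*

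**Proof sketch.** (See App. A.2.) Place the values on a circle and hash the keys into buckets of about $\ln V$ facts. Bucket $b$ maintains the polynomial
$$P_b(\omega)=\prod_{(k,v)\text{ in }b}\sin^2\pi(\omega-v)$$
through its values at $O(\ln V)$ points. Inserting a fact multiplies each of them by a number in $[0,1]$, which a forget gate can do. The readout interpolates $P_b$ at every candidate value. With a constant number of hash tables, the target is almost always the only common root of the query's buckets. ∎

## 4 Recall Scaling Laws for All Weights

### 4.1 Non-Selective Scaling Laws

**Theorem 4.1 (One nat per state entry).** *For all $\varepsilon>0$ and $w$ there is $C$ such that, if $n\ge C$ and $V\ge Cn\ln V$, every non-selective scan layer satisfies*
$$\mathcal L\ \ge\ (1-\varepsilon)\ln V-\frac Sn .$$
*Moreover, if $\delta\le1/(C\ln V)$, then $S\ge(1-\varepsilon)n\ln V$.*

The theorem places no restriction on magnitudes or precision.

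**Proof sketch.** (See App. B.2.) Ignore errors, key collisions and the convolution for the moment. For half-contexts $\mathbf a,\mathbf b$, additivity gives
$$h(\mathbf{ab})+h(\mathbf{ba})=h(\mathbf{aa})+h(\mathbf{bb}).$$
Let $K$ be the convex hull of the states $h(\mathbf{bb})$. Every point of $\frac12(h(\mathbf{aa})+K)$ is an average of states that answer all queries about $\mathbf a$. These sets are therefore disjoint half-size copies of $K$ inside $K$, so there are at most $2^S$ of them. The full proof replaces volume by entropy and uses many blocks in place of two. ∎

**Remark 4.2 (The error scale is sharp).** Hash the keys into $S/2$ planes, and add each value to its key's plane as a distinct unit vector. This non-selective layer has $\delta\le2n/S$. So the second claim fails if $1/(C\ln V)$ is replaced by $4/\ln V$.

### 4.2 Selective Scaling Laws

**Theorem 4.3 (Few gates obey the same law).** *For all $\varepsilon,\alpha>0$ and $a,w$ there is $C$ such that the following holds for $C\le n\le V^{1/2-\alpha}$. Every $a$-bounded scan layer with $G\le n/(C\ln V)$ gates satisfies*
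$$\mathcal L\ \ge\ (1-\varepsilon)\ln V-\frac Sn .$$

**Proof sketch.** (See App. B.4.) Once we fix the total decay over each block, the layer is additive across blocks. The decays carry $O(G\ln V)$ nats. By Marton's coupling, a block can be given a prescribed decay by changing a small fraction of its facts. We then average as before. ∎

With more gates this coupling is too costly, and we keep only one fact in common between blocks.

**Theorem 4.4 (State–gate tradeoff).** *For all $\alpha>0$ and $a,w$ there is $C$ such that the following holds for $C\le n\le V^{1-\alpha}$. Every $a$-bounded scan layer with $S+G\ln V\le(n\ln V)/C$ satisfies*
$$\mathcal L\ \ge\ \frac{\ln V}{C}\,V^{-CG/n}.$$
(See proof in App. B.5.)

### 4.3 The Scaling Law of the Full Layer

**Theorem 4.5 (Recall capacity of Mamba).** *Fix $\alpha>0$, $a\ge22$ and $w$. There is $C$ such that the following holds for large $V$, $V^\alpha\le n\le V^{1-\alpha}$ and $N\le D$. Among full layers whose weights have magnitude at most $V^a$, loss at most $1/V$ is*

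- *achievable if $D(N+\ln V)\ge Cn\ln V$;*
- *impossible if $D(N+\ln V)\le(n\ln V)/C$.*

*Hence the capacity is $N_f=\Theta(D+ND/\log V)$.*

**Proof.** Let $C_0\ge1$ exceed the constants of Thms. 3.1(b) and 3.2, and assume the first condition. If $N\ge C_0\ln V$, then $ND\ge\frac12Cn\ln V$ and Thm. 3.1(b) applies. Otherwise $D\ge Cn/(C_0+1)$ and Thm. 3.2 applies.

Under the second condition, $N,D\le V$. SiLU and SoftPlus grow at most linearly, so the layer is $a'$-bounded for some $a'=a'(a,w)$. Thm. 4.4 with $S=2ND$ and $G=2D$ gives $\mathcal L>1/V$. ∎

**Remark 4.6 (What selectivity adds).** With $O(n)$ state entries, the full layer reaches loss $1/V$. Every non-selective layer of that size has loss $(1-o(1))\ln V$, which is asymptotically the loss of a uniform guess.

## 5 Conclusions

The law $S\asymp N_f\log V$ is a constraint on the architecture, and hashing attains it within a factor of two. Additional precision, nonlinear features and output gating cannot remove the logarithm. Forget gates can, and for reliable recall this requires their number to be comparable to the number of facts.

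**Limitations.** The optimal constant between $1$ and $2$ remains open. Our results are asymptotic and concern one layer, one query and exact arithmetic. They do not cover normalization, nonlinear layers after the scan, or delta-rule transitions. The selective converses assume polynomially bounded weights. We do not know whether training discovers the gate circuit.

## A Recall Circuits: Proofs

We use two elementary facts.

**Stability.** Changing every logit by at most $\frac12$ changes $\ell$ by at most $1$. It also changes $\ell$ by at most a factor $e$, since $\ln(1+et)\le e\ln(1+t)$.

**Lookup.** SiLU fixes $0$, and its range contains $[-\frac14,\infty)$. Let $\varphi$ be any function from tokens to this interval. One embedding coordinate then lets a channel of $\hat x_t$ equal $\varphi(x_t)$ or $\varphi(x_{t-1})$, with $\varphi(x_0)=0$. It also lets a channel of $\hat z_t$ equal $\varphi(x_t)$. In particular, constants are available.

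### A.1 Hashing Circuit

Draw independent uniform vectors $f_k\in\{\pm1\}^{N'}$ for keys and $e_u\in\{\pm1\}^{D'}$ for values. Given $m$ facts with distinct keys, one of which is $(q,v)$, define
$$s_u=\frac1{N'D'}\sum_{j\le m}\langle f_{k_j},f_q\rangle\langle e_{v_j},e_u\rangle,\qquad y=\theta s,\qquad\theta=\ln^2V .$$

**Lemma A.1 (Random signs).** *Fix $\rho>2$ and $\mu$. There are $C,\gamma>0$ such that $\mathbb E\,\ell(y,v)\le V^{-\gamma}$ for large $V$, provided that no value occurs more than $\mu$ times, $N'D'\ge\rho m\ln V$, and $N',D'\ge C\ln V$. For $\rho=100$ one may take $\gamma=2$.*

**Proof.** Let $c_x$ be the sum of $\langle f_{k_j},f_q\rangle/N'$ over the $m_x$ unqueried facts with value $x$. The $c_x$ are independent and sub-Gaussian with variance proxies $m_x/N'$. The noise is
$$Z_u=s_u-\mathbf 1_{u=v}=c_u+\sum_{x\ne u}(c_x+\mathbf 1_{x=v})\frac{\langle e_x,e_u\rangle}{D'} .$$
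Average $e^{tZ_u}$ first over the vectors $e_x$. Then use $|c_v+1|\le\mu$ and
$$\mathbb E\,e^{t^2c_x^2/(2D')}\le\big(1-t^2m_x/(N'D')\big)^{-1/2}.$$
For $|t|\le\rho\ln V$ this gives
$$\ln\mathbb E\,e^{tZ_u}\le\frac{t^2}2\Big[\frac\mu{N'}+\frac{\mu^2}{D'}+\Big(1+\frac{\rho^2\mu}{C^2}\Big)\frac m{N'D'}\Big]\le\frac{(1+\kappa)t^2}{2\rho\ln V},$$
where $\kappa\to0$ as $C\to\infty$. For fixed $z\in(0,1)$, take $|t|=z\rho\ln V$ and use $x_+\le e^{|t|x}$ to get
$$\mathbb E(\pm Z_u-z)_+\le V^{-(1-\kappa)\rho z^2/2}.$$
For $z_1+z_2<1$ we have
$$\ell(y,v)\le Ve^{-\theta(1-z_1-z_2)}+\theta(-Z_v-z_1)_++\theta\sum_{u\ne v}(Z_u-z_2)_+ .$$
Choose $\kappa$ and $z_2<1$ with $(1-\kappa)\rho z_2^2>2$, and put $z_1=(1-z_2)/2$. For $\rho=100$, choose $z_1=z_2=\frac13$. ∎

**Proof of Thm. 3.1.** Put $N'=N$ for (a) and $N'=\lfloor N/2\rfloor$ for (b). In both cases put $D'=D-N'-3$.

**Simplified layer.** Embed $f_k$ and $e_u$ in disjoint coordinates. As in [1], let the convolution form $\hat x_t=(Ex_{t-1},Ex_t)$. Let $B_t$ and $C_t$ be the key parts of the two halves, and let $P_{\rm out}$ select and scale the second half. Then $B_t=0$ unless $x_{t-1}$ is a key, and the logits are $\theta s$ with $m=n$.

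**Full layer.** Split the keys into two groups whose sizes differ by at most one, with indicators $\chi_1,\chi_2$. The three spare embedding coordinates supply these indicators and a constant. By lookup, $N'$ coordinates and $2N'$ channels give the same $B_t,C_t$ as above.

For each group $g$, use $D'$ channels with $\hat x=e_u/4$ at a value token $u$. This is possible because an affine map sends $\pm1$ to SiLU-preimages of $\pm\frac14$. On these channels set
$$A=0,\qquad\Delta_t=\mathrm{SoftPlus}\big(-V(1-\chi_g(x_{t-1}))\big),\qquad\hat z_t=\chi_g(x_t).$$
We have used $2D'+2N'+3\le2D$ channels. Let $P_{\rm out}$ add the two groups into the value coordinates, with the appropriate scale. Up to an error $e^{-\Omega(V)}$, the logits are $\theta s$ computed from the facts in the query's group. By Hoeffding's inequality, there are at most $n/2+n^{2/3}$ such facts, except with probability $V^{-\omega(1)}$.

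**Averaging.** With $\mu=\lceil5/\alpha\rceil$, some value occurs more than $\mu$ times with probability at most $V(2n/V)^{\mu+1}=o(V^{-3})$. The loss is always at most $\ln V+2\theta n+1\le V$, so exceptional contexts contribute at most $V^{-2}$. On the other contexts Lemma A.1 applies, with some $\rho>2$ in (a) and with $\rho=100$ in (b). Stability and averaging over the signs complete the proof. ∎

### A.2 Gate Circuit

**Proof of Thm. 3.2.** Identify the values with $V/2$ equally spaced points of $\mathbb R/\mathbb Z$. Put
$$\nu=\lceil\ln V\rceil,\qquad K=\lceil n/\nu\rceil,\qquad r=\lceil4/\alpha\rceil .$$
In each of $r$ tables, hash the keys independently and uniformly into $K$ buckets. Let $\chi_b(x)$ indicate that $x$ is a key in bucket $b$, and define
$$P_b(\omega)=\prod_{j:\chi_b(k_j)=1}\sin^2\pi(\omega-v_j).$$

Take $30\nu+1$ equally spaced nodes $\omega_j$ and put
$$L_j(\omega)=\frac1{30\nu+1}\sum_{|s|\le15\nu}e^{2\pi\mathrm i s(\omega-\omega_j)}.$$
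Then $|L_j|\le1$, and $\sum_jL_j(\omega)P(\omega_j)=P(\omega)$ for every trigonometric polynomial $P$ of degree at most $15\nu$. The *ideal* state and logits are
$$h^{b,j}=1-P_b(\omega_j),\qquad y_u=V^{21}\sum_b\chi_b(q)\sum_jL_j(u)h^{b,j}.$$

**Overflow.** Some bucket of $q$ holds more than $15\nu$ facts with probability at most $r\nu^{15\nu}/(15\nu)!\le rV^{-25}$. The loss never exceeds $V^{22}$, so this event contributes at most $V^{-2}$. Outside it, $P_b(v)=0$ for each bucket of $q$, and
$$\ell(y,v)\le\sum_{u\ne v}\exp\Big(-V^{21}\sum_b\chi_b(q)P_b(u)\Big).$$
Each term is at most $1$. It is at most $e^{-V}$ unless $u$ is a common root of the $r$ polynomials, or $0<P_b(u)<V^{-20}$ for one of them.

**Common roots.** The number $m_u$ of unqueried facts with value $u$ is binomial with mean at most $1$, so $\mathbb E\,m_u^r\le r^r$. The expected number of common roots other than $v$ is therefore at most
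$$\sum_u\mathbb E(m_u/K)^r\le V(r/K)^r\le V^{-2}.$$

**Small nonzero values.** For a uniform value $x$,
$$\mathbb E\big[|\sin\pi(u-x)|^{-1/2};\,x\ne u\big]\le2\int_0^{1/2}(2t)^{-1/2}dt=2 .$$
For the query's bucket in a given table, independence gives
$$\mathbb E\big[P_b(u)^{-1/4};\,P_b(u)>0\big]\le2(1+1/K)^n\le2eV.$$
Hence $\Pr(0<P_b(u)<V^{-20})\le2eV^{-4}$. Summing over $u$ and the tables gives at most $V^{-2}$. For some choice of hash functions, the ideal loss is thus at most $4V^{-2}$.

**Weights.** Let $\eta=V^{-24}$. For a value $x$, let $\phi_j(x)$ be $\sin^2\pi(\omega_j-x)$ clipped to $[\eta,1-\eta]$. For a key, let $\phi_j=\frac12$. Let $B_t=C_t$ be the first basis vector. Writing $\phi=\phi_j(x_t)$, give channel $(b,j)$
$$A=-1,\qquad\hat x_t=\frac{1-\phi}{\ln(1/\phi)},\qquad\hat z_t=\chi_b(x_t),$$
$$\Delta_t=\mathrm{SoftPlus}\Big(\ln\frac{1-\phi}{\phi}+2(1-\chi_b(x_{t-1}))\ln\eta\Big).$$
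By lookup, the argument of SoftPlus is a linear function of auxiliary channels: one per bucket, one per node, and one constant. Further embedding coordinates hold $L_j(u)$, and $P_{\rm out}$ sends channel $(b,j)$ to the $j$th of them with weight $V^{21}$. In total we use $O(rK\nu)=O(n)$ channels and coordinates.

If $\chi_b(x_{t-1})=1$, the update is exactly $1-h_t=\phi\,(1-h_{t-1})$. Otherwise $\Delta_t\le\eta$. Since $0<\hat x_t\le1$, each step increases the distance from the ideal state by at most $2\eta$. The logits are therefore within $\frac12$ of the ideal ones, and $\mathcal L\le4eV^{-2}\le1/V$. ∎

## B Recall Scaling Laws: Proofs

We write $\mathbb H$, $\mathbb I$ and $\mathsf h$ for entropy, mutual information and differential entropy, in nats.

### B.1 Masking and Decoding

Fix an integer $M\ge2$ and put $\lambda=1-1/M$.

**Lemma B.1 (Masking).** *Let $U_0,X_1,\dots,X_J$ be independent. Suppose that each $X_j$ takes finitely many values in $[-R,R]^r$, and that $U_0\in(M-1)[-R,R]^r$ has finite differential entropy. Put $U_j=\lambda(U_{j-1}+X_j)$. Then*
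$$\frac1J\sum_{j=1}^J\mathbb I(X_j;U_j)\le r\ln\frac1\lambda+\frac{r\ln(2MR)-\mathsf h(U_0)}J .$$

**Proof.** By independence, $\mathbb I(X_j;U_j)=\mathsf h(U_j)-\mathsf h(U_{j-1})+r\ln(1/\lambda)$. The sum telescopes. Every $U_j$ stays in $(M-1)[-R,R]^r$, so $\mathsf h(U_J)\le r\ln(2MR)$. ∎

**Admissible weights.** Call a weight vector *admissible* if its entries lie in $[0,1]$ and sum to $M-1$. The recursion for $U_j$ appends a weight $1$ and multiplies all weights by $\lambda$, which preserves admissibility. The extreme admissible vectors are the indicators of $(M-1)$-element sets. By Carathéodory's theorem, an admissible vector of length $L$ is a convex combination of at most $L$ such indicators.

**Decoding.** Let the logits $y$ be a function of an observation $O$. For any event $\mathcal E$,
$$\mathbb H(v\mid O)\le\ln2+\Pr(\mathcal E^c)\ln V+\mathbb E[\ell(y,v)\mathbf 1_{\mathcal E}].\tag{1}$$
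To see this, reveal $\mathbf 1_{\mathcal E}$ and bound entropy by cross-entropy, using the softmax on $\mathcal E$ and the uniform law on $\mathcal E^c$. Fano's inequality gives
$$\mathbb H(v\mid O)\le\ln2+\Pr(\text{error})\ln V.\tag{2}$$

### B.2 Non-Selective Layers

**Proof of Thm. 4.1.** We may assume $S\le n\ln V$. Let $\gamma$ be a small absolute multiple of $\min(\varepsilon,1)$. Put $M=\lceil1/\gamma\rceil$ and $m=\lceil2w/\gamma\rceil$.

**Cells and blocks.** A *cell* consists of $m+2w$ consecutive facts. The values of its middle $m$ facts are *free*. A *block* consists of
$$c=\Big\lfloor\frac{n-w}{M(m+2w)}\Big\rfloor$$
cells. View a context as $M$ slots, each holding a block, followed by a tail of at least $w$ facts. For large $C$ we have $Mcm\ge(1-2\gamma)n$.

Any window that contains a free value lies inside its cell, and $T_t$ does not depend on tokens. Hence
$$h_{2n}=\kappa+\sum_{p\le M}\sum_{l\le c}\varphi_{p,l}(\text{cell }l\text{ of slot }p)$$
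for fixed maps $\varphi_{p,l}$, where $\kappa$ depends only on non-free tokens. The readout $Q,\beta$ depends only on the tail and the query. Put $F_l=\frac1M\sum_p\varphi_{p,l}$.

Choose $J=\lceil C_1\ln V\rceil$, with $C_1=C_1(\gamma,w)$ so large that
$$J\ge M,\qquad S\le\gamma Jc,\qquad M\ln(8cSJ)\le\gamma J .$$
Draw one tail, $J$ *base blocks*, and $J$ further blocks called *rounds* $1,\dots,J$. All keys are uniform and distinct, which is possible because $(2J+1)n\le V/2$ for large $C$. All values are independent and uniform. Give every cell a *twin* by resampling its free values. For a cell at index $l$ in its block, define
$$Y=F_l(\text{cell})-F_l(\text{twin}).$$

**Removing outliers.** Let $\mathcal B$ be the family of the $Jc$ base vectors $Y$. For a family $\mathcal A$, put $K(\mathcal A)=S\cdot\operatorname{conv}(\{0\}\cup\pm\mathcal A)$. Call a cell of a round *bad* if its vector lies outside $K(\mathcal B)$.

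Choose from $\mathcal B$ a basis of its span with maximal volume, of size $r\le S$. By Cramer's rule, every member of $\mathcal B$ has coordinates in $[-1,1]$ in this basis. So at most $S$ members $Y$ lie outside $K(\mathcal B\setminus Y)$.

Cells with the same index $l$, taken with their twins, are exchangeable, and $K$ is monotone. Thus cell $l$ of a round is bad with probability at most $\Pr(Y\notin K(\mathcal B\setminus Y))$, for each of the $J$ base vectors $Y$ of index $l$. Summing over all base vectors shows that a round has at most $S/J\le\gamma c$ bad cells in expectation.

Let $\mathcal F$ reveal all non-free tokens, all twins, the base blocks, which cells are bad, and the contents of the bad cells. The rounds remain independent given $\mathcal F$. Let $\mathbf v_j$ be the free values of round $j$. Revealing the bad cells of that round costs at most $c\ln2+\gamma cm\ln V$ nats, so
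$$\mathbb H(\mathbf v_j\mid\mathcal F)\ge cm\ln(V/2)-c\ln2-\gamma cm\ln V.\tag{3}$$

**Masking.** Let $X_j$ be the sum of $Y$ over the good cells of round $j$. Give each base cell an independent $\xi$, uniform on $[\frac14,\frac34]$ and not revealed by $\mathcal F$. For a base block $i$, let $X_i=\sum\xi Y$, summed over its cells. Put
$$U_0=\frac{M-1}J\sum_{\text{base }i}X_i,\qquad U_j=\lambda(U_{j-1}+X_j).$$
In the chosen basis, every $X$ lies in $[-cS,cS]^r$. After we fix the $\xi$ of the non-basis vectors, $U_0$ is uniform on a cube of side $(M-1)/(2J)$. Thus $\mathsf h(U_0)\ge r\ln\frac{M-1}{2J}$ for each value of $\mathcal F$.

Apply Lemma B.1 conditionally on $\mathcal F$; the case $r=0$ is trivial. It gives a fixed $j$ with
$$\mathbb I(\mathbf v_j;U_j\mid\mathcal F)\le S\ln\frac1\lambda+\frac{S\ln(8cSJ)}J\le(1+3\gamma)\frac SM.\tag{4}$$

**Averaging over contexts.** Let $I$ be a set of $M-1$ blocks, taken from the base and the rounds before $j$. List round $j$ and the blocks of $I$ in a fixed order, place them in the slots with cyclic shift $s$, and append the tail. Independently keep each base cell with probability $\xi$, and otherwise replace it by its twin. For each fixed $(I,s)$, the resulting context has exactly the AR distribution.

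Let $h_{I,s}$ be its state, averaged over these last coin flips only. Each block visits each slot once as $s$ varies, so
$$\frac1M\sum_sh_{I,s}=X_j+\sum_{i\in I}X_i+(\text{a function of }\mathcal F).$$
The weights of the $X_i$ in $U_{j-1}$ are deterministic and admissible. A fixed convex combination over at most $2J$ sets $I$ therefore yields a state
$$\bar h=U_j/\lambda+(\text{a function of }\mathcal F).$$

Query $\bar h$ with each of the $cm$ keys whose values form $\mathbf v_j$. The loss is convex in the state. As the query and $s$ vary, they address distinct positions of the context. The expected losses of the $cm$ queries therefore sum to at most $n\mathcal L/M$.

**Errors.** An error at $\bar h$ forces an error at some $h_{I,s}$. We claim that an error at $h_{I,s}$ persists with probability at least $\frac1{12}$ when the coins are flipped.

The offending logit difference changes by a sum $Z$ of independent, centered, scaled Bernoulli variables with parameters in $[\frac14,\frac34]$. Each has kurtosis at most $3$, so $\mathbb EZ^4\le3\sigma^4$, where $\sigma^2=\mathbb EZ^2$. If $\sigma=0$ the claim is trivial. Otherwise Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt3$. Also $\frac12\mathbb E|Z|=\mathbb EZ_+\le\sigma\Pr(Z>0)^{1/2}$, which proves the claim.

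The error probabilities of the $cm$ queries thus sum to at most $24Jn\delta$.

**Conclusion.** By (1) and (2),
$$\mathbb H(\mathbf v_j\mid\mathcal F,U_j)\le cm\ln2+\min\{n\mathcal L/M,\ 24Jn\delta\ln V\}.$$
Combine this with (3) and (4), multiply by $M/n$, and use $S\le n\ln V$. With an absolute constant in $O(\gamma)$,
$$(1-O(\gamma))\ln V-\frac Sn\le\min\{\mathcal L,\ 24MJ\delta\ln V\}.$$
This is the first claim. If $\delta\le1/(C\ln V)$ and $C$ is large, then $24MJ\delta\le\gamma$, which gives the second. ∎

### B.3 Rounding the Gates

Consider an $a$-bounded layer and put $W=V^a$. Round each $\Delta_{t,g}$ down to a multiple of $\eta_0=1/(2V^2W^5)$.

Transition entries remain in $[0,1]$ and change by at most $W^2\eta_0$. There are at most $V$ steps, and state entries have magnitude at most $VW$. Each entry of the final state therefore changes by at most $V^2W^3\eta_0$, and each logit by at most $\frac12$. By stability, the rounded layer has loss
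$$\mathcal L'\le\min\{\mathcal L+1,\ e\mathcal L\}.$$
Over a fixed interval, the product of its transitions is determined by the $G$ sums $\sum_t\Delta_{t,g}$. This product takes at most $e^\Gamma$ values, where
$$\Gamma=(6a+4)\,G\ln V .$$

From now on we work with the rounded layer. Put $R=VW+1$ and $\eta=1/(2W^2)$. We write $\zeta$ for an independent uniform vector in $[-\eta,\eta]^S$. Adding any vector of this cube to the state changes $\ell$ by at most $1$.

### B.4 Layers with Few Gates

We use Marton's inequality [14]. If $\mu$ is a product law on $m$ finite coordinates, then any law $\mu'$ can be coupled to $\mu$ with expected Hamming distance at most $\sqrt{m\,\mathrm{KL}(\mu'\|\mu)/2}$.

**Proof of Thm. 4.3.** Assume $S\le n\ln V$, and take $\gamma,M$ as in App. B.2. Split the context as $\mathbf a^1\mathbf r^1\cdots\mathbf a^M\mathbf r^M$. Each block $\mathbf a^p$ has $m=\lfloor n/M\rfloor-w$ facts, and each separator $\mathbf r^p$ has at least $w$.

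Draw all facts independently and uniformly, and let $\mu$ be the law of one block. Such a context repeats a key with probability at most $n^2/V$. Conditioned on no repetition, it has the AR distribution.

**Fixing the decays.** Given the separators $\mathbf r$, the stretch $\mathbf a^p\mathbf r^p$ acts on the state by
$$h\mapsto\tau_p(\mathbf a^p)h+g_p(\mathbf a^p).$$
Draw $\tau=(\tau_1,\dots,\tau_M)$ from the law of these decays, which are independent given $\mathbf r$. For any context with these decays,
$$h_{2n}=\sum_pf_p(\mathbf a^p),\qquad f_p=\tau_M\cdots\tau_{p+1}\,g_p .$$

Given $(\mathbf r,\tau)$, define a *round* as follows. Draw $\mathbf a\sim\mu$. For each $p$, draw $\mathbf a^p\sim\mu(\cdot\mid\tau_p)$, coupled to $\mathbf a$ by Marton's inequality. The relevant divergence has expectation $\mathbb H(\tau_p\mid\mathbf r)\le\Gamma$. So the expected fraction of positions at which some $\mathbf a^p$ differs from $\mathbf a$ is at most $M\sqrt{\Gamma/(2m)}$. This is at most $\gamma$ for large $C$.

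**Masking.** Draw conditionally independent rounds indexed by $j=2-M,\dots,J$, and put
$$X_j=\frac1M\sum_pf_p(\mathbf a_j^p),\qquad U_0=\zeta+\sum_{j\le0}X_j,\qquad U_j=\lambda(U_{j-1}+X_j).$$
Take $J=\lceil M\ln(MR/\eta)/\gamma\rceil=O(\ln V)$. Since $\mathsf h(U_0\mid\mathbf r,\tau)\ge S\ln(2\eta)$, Lemma B.1 and data processing give a fixed $j\ge1$ with
$$\mathbb I(\mathbf a_j;U_j\mid\mathbf r,\tau)\le(1+3\gamma)S/M.\tag{5}$$

**Averaging over contexts.** Fill slot $p$ with $\mathbf a^p_{j_p}$, using distinct rounds $j_1,\dots,j_M$. After averaging over $\tau$, this context has independent uniform facts. The mean of its state over the cyclic shifts of $(j_1,\dots,j_M)$ is $\sum_pX_{j_p}$.

By admissibility, $U_j/\lambda$ equals $\lambda^{j-1}\zeta$ plus a fixed convex combination of the states of at most $M(J+M)$ such contexts. Each of them uses round $j$, which occupies each slot with total weight $1/M$.

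For $i\le m$, let $\mathcal E_i$ be the event that none of these contexts repeats a key and that every $\mathbf a_j^p$ agrees with $\mathbf a_j$ at position $i$. Then
$$\frac1m\sum_i\Pr(\mathcal E_i^c)\le\gamma+M(J+M)\frac{n^2}V\le2\gamma .$$
Query $U_j/\lambda$ with the $i$th key of $\mathbf a_j$, and let $\ell_i$ be the loss on its value. Convexity gives
$$\sum_i\mathbb E[\ell_i\mathbf 1_{\mathcal E_i}]\le m+n\mathcal L'/M.$$

**Conclusion.** The values of $\mathbf a_j$ are independent of its keys and of $(\mathbf r,\tau)$. Hence (1) and (5) give
$$m\ln(V/2)-(1+3\gamma)\frac SM\le m\ln2+2\gamma m\ln V+m+\frac{n\mathcal L'}M .$$
Multiply by $M/n$ and use $\mathcal L'\le\mathcal L+1$. This yields $\mathcal L\ge(1-O(\gamma))\ln V-S/n$. ∎

### B.5 The State–Gate Tradeoff

**Proof of Thm. 4.4.** Split the context as $\mathbf a\,\mathbf r^1\,\mathbf b\,\mathbf r^2$. Both blocks have $m=\lfloor n/2\rfloor-w\ge n/3$ facts, and both separators have at least $w$. Given the separators $\mathbf r$, the state is
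$$h(\mathbf a,\mathbf b)=\tau(\mathbf b)f(\mathbf a)+g(\mathbf b),$$
where $\tau$ is diagonal with entries in $[0,1]$ and takes at most $e^\Gamma$ values.

**Two blocks with one common fact.** Let $k=\lfloor V/(2n)\rfloor\ge V^\alpha/4$. Choose $i\le m$ uniformly. Choose uniformly the separator keys and key pools $P_1,\dots,P_m,P'_1,\dots,P'_m$ of size $k$. They are all disjoint, except that $P_i$ and $P'_i$ share exactly one key $q$. The separator values are independent and uniform. Let $\mathcal S$ denote all these choices, and put
$$\mathcal P=(\mathbf r,P_1,\dots,P_m),\qquad\mathcal P'=(\mathbf r,P'_1,\dots,P'_m).$$

Let $\mu$ be the product law on blocks whose $l$th key is uniform in $P_l$ and whose values are uniform. Define $\mu'$ likewise from the pools $P'_l$. Draw a uniform value $v$. Then draw $\mathbf a$ from $\mu$ and $\mathbf b$ from $\mu'$ independently, each conditioned to have $(q,v)$ as its $i$th fact.

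By symmetry, given $\mathcal P$ alone, $\mathbf a$ has law $\mu$ and is independent of $i$. The same holds for $\mathbf b$ and $\mu'$ given $\mathcal P'$. Write $\tau=\tau(\mathbf b)$.

**Masking.** Put $J=\lceil\ln(2R/\eta)\rceil=O(\ln V)$. Draw conditionally independent noise blocks
$$\mathbf a_0,\dots,\mathbf a_{J-1}\sim\mu,\qquad\mathbf b_0,\dots,\mathbf b_{J-1}\sim\mu'(\cdot\mid\tau).$$
Apply Lemma B.1 with $M=2$ and $U_0=f(\mathbf a_0)+\zeta$ to independent copies of $f(\mathbf a)$. It gives a mask $U$ with
$$\mathbb I(\mathbf a;f(\mathbf a)+U\mid\mathcal P)\le2S.$$
Here $U$ is a convex combination of the $f(\mathbf a_l)$ plus a vector in $[-\eta,\eta]^S$. Its weights depend only on $\mathcal P$.

In the same way, with independent noise, we obtain a mask $U'$ from the $g(\mathbf b_l)$. Its weights depend only on $(\mathcal P',\tau)$, and
$$\mathbb I(\mathbf b;g(\mathbf b)+U'\mid\mathcal P',\tau)\le2S.$$

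Put $Y=f(\mathbf a)+U$ and $Y'=(\tau,g(\mathbf b)+U')$. The facts of $\mathbf a$ are independent given $\mathcal P$, so
$$\mathbb I(v;Y\mid\mathcal S)=\mathbb I(v;Y\mid\mathcal P,i,q)\le\mathbb I(q,v;Y\mid\mathcal P,i)\le\frac{\mathbb I(\mathbf a;Y\mid\mathcal P)}m\le\frac{2S}m .$$
Similarly, $\mathbb I(v;Y'\mid\mathcal S)\le(2S+\Gamma)/m$. Since $Y$ and $Y'$ are independent given $(\mathcal S,v)$,
$$\mathbb I(v;Y,Y'\mid\mathcal S)\le(4S+\Gamma)/m.\tag{6}$$

From $Y$ and $Y'$ one can compute
$$\bar h=\tfrac12\big(\tau Y+g(\mathbf b)+U'\big)=\tfrac12\big(\tau f(\mathbf a)+U'\big)+\tfrac12\big(\tau U+g(\mathbf b)\big).$$
Up to a vector in $[-\eta,\eta]^S$, this is a convex combination of the states $h(\mathbf a,\mathbf b_l)$ and $h(\mathbf a_l,\mathbf b)$.

**Change of measure.** The blocks $\mathbf b_l$ depend on the common fact through $\tau$. Define
$$\Lambda(\tau)=\frac{\mu'(\tau\mid\text{fact }i\text{ is }(q,v))}{\mu'(\tau)} .$$
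The same direct-sum inequality gives $\mathbb E\ln\Lambda=\mathbb I(q,v;\tau\mid\mathcal P',i)\le\Gamma/m$. Also $\mathbb E(\ln\Lambda)_-\le\mathbb E[1/\Lambda]\le1$. By Markov's inequality,
$$\Pr(\Lambda>\Lambda_0)\le\tfrac18,\qquad\text{where }\ln\Lambda_0=8(\Gamma/m+1).$$
Since $G\le n/C$, we have $\Lambda_0\le V^{\alpha/2}$ for large $C$. Given $(\mathcal S,v,\mathbf a)$, each $\mathbf b_l$ has density $\Lambda(\tau(\mathbf b_l))$ with respect to $\mu'$.

Let $\mathcal E$ be the event that $\Lambda\le\Lambda_0$ and no noise block contains $q$. Then
$$\Pr(\mathcal E^c)\le\tfrac18+J(1+\Lambda_0)/k\le\tfrac14 .$$

Conditioned on $q\notin\mathbf a_l$, the context with blocks $(\mathbf a_l,\mathbf b)$ has distinct keys. For each $i$, its law is invariant under permutations of the key vocabulary, and its values are independent and uniform. It therefore has the AR distribution, with the query uniform over $m$ of the positions. Its expected loss on the event $q\notin\mathbf a_l$ is at most $(n/m)\mathcal L'\le3\mathcal L'$.

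The same argument applies to $(\mathbf a,\mathbf b_l)$ when $\mathbf b_l$ is drawn from $\mu'$. Under its actual law, the expected loss on the event $\{\Lambda\le\Lambda_0,\ q\notin\mathbf b_l\}$ is thus at most $3\Lambda_0\mathcal L'$.

Given $(\mathcal S,\mathbf a,\mathbf b)$, the mask weights are fixed and the noise blocks of each kind are identically distributed. So convexity gives
$$\mathbb E[\ell\,\mathbf 1_{\mathcal E}]\le1+3\Lambda_0\mathcal L'$$
for the query $q$ at $\bar h$.

**Conclusion.** By (1) and (6),
$$\ln(V/2)-\frac{4S+\Gamma}m\le\ln2+\tfrac14\ln V+1+3\Lambda_0\mathcal L' .$$
For large $C$, the hypothesis on $S+G\ln V$ gives $3\Lambda_0\mathcal L'\ge\frac12\ln V$. Finally, $\mathcal L\ge\mathcal L'/e$ and $\Lambda_0\le e^8\,V^{24(6a+4)G/n}$, which proves the theorem. ∎
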